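\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}}
\newcommand{\flreg}{\ensuremath{\mathcal{FL}_{reg}}}
\newcommand{\flbotreg}{\ensuremath{\mathcal{FL}_{\bot reg}}}
\newcommand{\flnegreg}{\ensuremath{\mathcal{FL}_{\neg reg}}}
\newcommand{\aln}{\ensuremath{\mathcal{ALN}}}
\newcommand{\alnreg}{\ensuremath{\mathcal{ALN}_{reg}}}
\newcommand{\hack}{\ensuremath{\mathbf{F}_{\omega^\omega}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\atmost}[2]{({\le}\,#1\,#2)}
\newcommand{\atleast}[2]{({\ge}\,#1\,#2)}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
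\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{Deciding unification with atomic negation\\ and regular role expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that unification is decidable in the description logic \flnegreg, which has conjunction, top, bottom, negated constants, and value restrictions over regular role expressions. These expressions may also be used in unifiers. Without negation the problem is known to be ExpTime-complete. With negation it is complete for the hyper-Ackermannian class \hack, and hence not primitive recursive. The upper bound also holds with at-most restrictions and modulo Boolean axioms on the constants. Adding $\exists r.\top$ makes the problem undecidable. Altogether we determine the complexity of unification for all 32 combinations of constructors between \flreg\ and \alnreg. The algorithm rests on a theorem about language inclusions with left concatenation and constraints $X\subseteq Y\Sigma^*$: a solvable system has a regular solution, although its greatest solution need not be regular.
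\end{abstract}

\section{Introduction}

In a description logic (DL), the notions of an application domain are written as concepts, built from concept names and role names. Two authors of an ontology may describe the same notion by different concepts. Unification was introduced in \cite{BN01} in order to find such cases. Some concept names are declared to be variables, and one asks for definitions of these names under which the concepts become equivalent. For example, take
\[
\mathtt{Dog}\sqcap\mathtt{ClearLine}
\qquad\text{and}\qquad
\mathtt{Dog}\sqcap\neg\mathtt{Carrier}\sqcap\forall\mathtt{parent}.\mathtt{ClearLine},
\]
with the variable $\mathtt{ClearLine}$. These concepts are unified by
\[
\mathtt{ClearLine}:=\forall\mathtt{parent}^*.\neg\mathtt{Carrier}.
\]
This unifier contains a negated name and a regular expression over roles. Such expressions correspond to cyclic definitions under the greatest fixpoint semantics \cite{Baa96,Kus98}.

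Unification has been solved for only a few logics with value restrictions. Baader and Narendran \cite{BN01} proved it ExpTime-complete for \flo, which has conjunction, top and value restrictions. Baader and K\"usters obtained the same complexity for the extension \flreg\ with regular role expressions \cite{BK01}, and then added $\bot$ to obtain \flbotreg\ \cite{BK02}. Morawska and Marzec \cite{MM25} gave an exponential-time algorithm for \flbot, which has $\bot$ but no regular expressions, and asked how far towards negation such results can be extended. At the other end, Pawlowski \cite{Paw26} has shown that unification is undecidable in the modal logic K, a notational variant of the Boolean DL $\mathcal{ALC}$. Between these lie the logics with atomic negation and number restrictions, up to \aln. Matching, where one side contains no variables, has long been understood for them \cite{BKBM99}. We know of no decision procedure for unification in any of them that has atomic negation, with or without regular expressions.

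We settle the question for the logics with regular role expressions. The main result is that unification in \flnegreg, the extension of \flbotreg\ by negated constants, is decidable and \hack-complete. At-most restrictions and Boolean axioms on the constants, such as disjointness axioms, do not affect the upper bound. We complement this by showing that at-least restrictions lead to undecidability as soon as they are combined with $\bot$, negation or at-most restrictions. The remaining combinations are ExpTime-complete. The lower bounds need no regular expressions in the input. Unifiers may always use them, so our theorems do not address the variant in which unifiers must have finite role depth.

The difficulty caused by negation is that two satisfiable concepts can clash along a role string $w$, and their conjunction then implies every value restriction whose role string extends $w$. This leads to language constraints $X\subseteq Y\Sigma^*$. The method of \cite{BK01,BK02} uses least unifiers, which come from regular greatest solutions of language equations. The usual application of well-quasi-orders to language inclusions also proves that maximal solutions are regular \cite{EHR83,Kun05}. Neither approach applies here, because the greatest solution can be non-regular (Example~\ref{ex:nonregular}).

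We start instead from the \emph{shortcuts} of \cite{MM25}. A shortcut records which variables contain a given value restriction and which contain a prefix of it. We keep this information for each prefix separately, in a sequence called a \emph{profile}, and compare profiles by the subword order. This allows us to turn a finite part of an arbitrary solution into a finite automaton for another solution.

Sections~\ref{sec:logics} and~\ref{sec:problem} introduce the logics and state the result. The algorithm is developed in Sections~\ref{sec:overview}--\ref{sec:main} and proved correct in Sections~\ref{sec:termination}--\ref{sec:completeness}. Sections~\ref{sec:hardness} and~\ref{sec:undecidability} contain the lower bounds, and Section~\ref{sec:conclusions} concludes.

\section{The description logics between \flreg\ and \alnreg}\label{sec:logics}

We use disjoint finite sets $\mathbf{C}$ of constants, $\mathbf{Var}$ of variables and $\R$ of role names. Concepts are given by
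\[
C::= X\mid \alpha\mid C\sqcap C\mid \forall K.C,
\]
where $X\in\mathbf{Var}$, $\alpha$ is an \emph{atom}, and $K$ is a regular expression over $\R$, which we identify with its language. The atoms $\top$ and $A\in\mathbf{C}$ are always available. There are five optional kinds of atoms:
\[
\bot,\qquad \neg A,\qquad \atmost{n}{r}\ \ (n\ge0),\qquad \exists r.\top,\qquad \atleast{n}{r}\ \ (n\ge1).
\]
Here $A\in\mathbf{C}$, so variables are never negated. Numbers are written in binary, and we identify $\exists r.\top$ with $\atleast{1}{r}$. For $\Omega\subseteq\{\bot,\neg,\le,\exists,\ge\}$, the logic $\flreg(\Omega)$ allows the kinds of atoms listed in $\Omega$. Thus $\flreg=\flreg(\emptyset)$, $\flbotreg=\flreg(\bot)$ and $\flnegreg=\flreg(\bot,\neg)$, while \alnreg\ has all five kinds.

An interpretation assigns subsets of a non-empty domain to constants and variables, and binary relations to role names. The symbols $\top,\bot,\neg,\sqcap$ have their Boolean meaning. An element satisfies $\atmost{n}{r}$ or $\atleast{n}{r}$ if it has at most, respectively at least, $n$ successors for $r$. A \emph{$w$-successor} of $d$, for $w\in\R^*$, is the end of a path from $d$ labelled by $w$. The element $d$ satisfies $\forall K.C$ if all its $w$-successors with $w\in K$ satisfy $C$. We write $C\sqsubseteq D$ if, in every interpretation, all elements satisfying $C$ satisfy $D$. Mutual subsumption is written $C\equiv D$.

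A \emph{propositional TBox} $\T$ is a finite set of inclusions between Boolean combinations of constants. It determines the set $\Theta$ of truth assignments to $\mathbf{C}$ that satisfy it. The relation $\sqsubseteq_\T$ is defined like $\sqsubseteq$, using only interpretations in which every element has its assignment in $\Theta$. We assume $\Theta\neq\emptyset$, since otherwise all subsumptions hold. Unless a TBox is mentioned, it is empty.

For an atom or variable $\beta$, define a regular language $L_\beta(C)$ as follows. Put $L_\beta(\beta)=\{\varepsilon\}$, put $L_\beta(\beta')=\emptyset$ for every other atom or variable $\beta'$, and let
\[
L_\beta(C\sqcap D)=L_\beta(C)\cup L_\beta(D),\qquad L_\beta(\forall K.C)=K\,L_\beta(C).
\]
The concepts $\forall w.\beta$ with $w\in L_\beta(C)$ are the \emph{particles} of $C$. An element satisfies $C$ iff it satisfies all particles of $C$. A concept without variables is \emph{ground}.

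For a concept $C$ of $\flreg(\bot,\neg,\le)$ and $\tau\in\Theta$, let
\begin{align*}
B_\tau(C)&=\textstyle\bigcup\{L_\alpha(C)\mid \alpha\text{ is }\bot,\ A\text{ or }\neg A,\text{ and is false under }\tau\},\\
M_k(C)&=\textstyle\bigcup_{r\in\R}L_{\atmost{k}{r}}(C)\,r,\qquad M_{\le n}(C)=\bigcup_{k\le n}M_k(C),\\
E(C)&=\textstyle\bigl(M_0(C)\cup\bigcap_{\tau\in\Theta}B_\tau(C)\bigr)\R^*.
\end{align*}
Thus $B_\tau(C)$ contains the role strings at which $C$ forbids $\tau$, and $E(C)$ those at which it forbids any successor. The next two lemmas are variants of known characterizations \cite{Kus98,BKBM99,HMP26}. We prove them in the form that we need.

\begin{lemma}[Subsumption without at-least restrictions]\label{lem:char}
Let $C,D$ be ground concepts of $\flreg(\bot,\neg,\le)$. Then $C\sqsubseteq_\T D$ iff
\begin{enumerate}
\item $B_\tau(D)\subseteq B_\tau(C)\cup E(C)$ for all $\tau\in\Theta$, and
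\item $M_{\le n}(D)\subseteq M_{\le n}(C)\cup E(C)$ for all $n\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ satisfy $C$. If $d$ has a $w$-successor with assignment $\tau$, then $w\notin B_\tau(C)\cup M_0(C)$. Applying this to all prefixes of $w$ gives $w\notin E(C)$. Suppose that $d$ violates a particle $\forall w.\alpha$ of $D$ at a $w$-successor $e$. If $\alpha$ is $\bot$ or a literal, then $w$ refutes condition~1 for the assignment of $e$. If $\alpha=\atmost{n}{r}$, then $e$ has more than $n$ successors for $r$, and $wr$ refutes condition~2.

Conversely, let a word $w\notin E(C)$ refute one of the conditions. Take the path whose elements are the prefixes of $w$, with an $r$-edge from $u$ to $ur$. Give each prefix $u$ an assignment $\tau_u\in\Theta$ with $u\notin B_{\tau_u}(C)$. No prefix is in $M_0(C)$, so the root satisfies $C$. If $w\in B_\tau(D)\setminus B_\tau(C)$, choose $\tau_w=\tau$. If $w\in M_{\le n}(D)\setminus M_{\le n}(C)$, replace the last element by $n+1$ copies. In both cases the root satisfies $C$ but not $D$.
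\end{proof}

\begin{lemma}[Subsumption without negative atoms]\label{lem:charpos}
Let $C,D$ be ground concepts of $\flreg(\exists,\ge)$, and put $N_{n,r}(C)=\bigcup_{k\ge n}L_{\atleast{k}{r}}(C)$. Then $C\sqsubseteq D$ iff $L_A(D)\subseteq L_A(C)$ and $N_{n,r}(D)\subseteq N_{n,r}(C)$ for all $A\in\mathbf{C}$, $n\ge1$ and $r\in\R$.
\end{lemma}

\begin{proof}
If the inclusions hold, each non-trivial particle of $D$ follows from a particle of $C$. For the converse, let $k$ exceed all numbers in $C$ and $D$. Take the infinite tree in which each element satisfies all constants and has $k$ successors for each role. If $w\in L_A(D)\setminus L_A(C)$, remove one $w$-successor of the root from $A$. If $w\in N_{n,r}(D)\setminus N_{n,r}(C)$, leave one $w$-successor with only $n-1$ successors for $r$. The root then satisfies $C$ but not $D$.
\end{proof}

\section{Unification problem}\label{sec:problem}

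\noindent\textbf{Unification in $\flreg(\Omega)$}\\
\textbf{Input:} sets $\mathbf{C},\mathbf{Var},\R$ and a \emph{goal} $\Gamma=\{C_1\sqsubseteq^?D_1,\dots,C_m\sqsubseteq^?D_m\}$, where the $C_i,D_i$ are concepts of $\flreg(\Omega)$.\\
\textbf{Question:} is there a substitution $\gamma$ of $\flreg(\Omega)$-concepts for the variables, called a \emph{unifier}, with $\gamma(C_i)\sqsubseteq\gamma(D_i)$ for all $i$?

\medskip
An equivalence is expressed by two subsumptions. In unification \emph{modulo} a propositional TBox, $\T$ is part of the input and $\sqsubseteq_\T$ replaces $\sqsubseteq$. Variables left in the range of a unifier can be replaced by $\top$, so from now on all unifiers are ground. A goal is \emph{plain} if all its value restrictions have the form $\forall r.C$ with $r\in\R$. The unifiers of a plain goal may still use regular expressions.

The class \hack\ consists of the problems decidable in time $F_{\omega^\omega}(f(n))$ for some multiply-recursive $f$, where $F_{\omega^\omega}$ is the function at level $\omega^\omega$ of the fast-growing hierarchy. The class is closed under complement, and no \hack-hard problem is multiply-recursive, let alone primitive recursive \cite{Sch16}.

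\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\{\bot,\neg,\le,\exists,\ge\}$. Unification in $\flreg(\Omega)$ is
\begin{enumerate}
\item \hack-complete if $\neg\in\Omega$ and $\Omega\subseteq\{\bot,\neg,\le\}$;
\item ExpTime-complete if $\Omega\subseteq\{\bot,\le\}$ or $\Omega\subseteq\{\exists,\ge\}$;
\item undecidable otherwise, that is, if $\Omega$ meets both $\{\bot,\neg,\le\}$ and $\{\exists,\ge\}$.
\end{enumerate}
All lower bounds hold for plain goals, in case~1 with one constant and two role names. For every $\Omega\subseteq\{\bot,\neg,\le\}$, unification modulo propositional TBoxes is in \hack.
\end{theorem}

\section{Overview of the algorithm}\label{sec:overview}

The algorithm works with languages over a finite alphabet $\Sigma$. A \emph{linear expression} has the form $K_0\cup K_1X_1\cup\dots\cup K_kX_k$, where the $K_i$ are regular languages and the $X_i$ are language variables.

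\begin{definition}[Prefix system]
A \emph{prefix system} is a finite set of inclusions $l\subseteq e$, where $l$ is linear and $e$ is built from linear expressions by union, intersection, left concatenation with regular languages, and right concatenation with $\Sigma^*$. It is \emph{linear} if all right sides are linear. A \emph{solution} assigns subsets of $\Sigma^*$ to the variables so that all inclusions hold. It is \emph{regular} if all these subsets are regular.
\end{definition}

\begin{theorem}\label{thm:regular}
Every solvable prefix system has a regular solution, and one can be computed. Solvability of prefix systems is in \hack.
\end{theorem}

In its first stage the algorithm translates the goal into a prefix system and normalizes it. In the second stage it solves the system on the words of length at most $n$, for $n=1,2,\dots$. It fails if this is impossible for some $n$. It succeeds if it finds a partial solution in which each word of length $n$ can be represented by a shorter word. The next example shows why we cannot simply compute the greatest solution.

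\begin{example}\label{ex:nonregular}
Let $\Sigma=\{a,b,c\}$ and $K=a^*c(bc)^*$, and consider
\[
X\subseteq K\cap\bigl(c(bc)^*\cup a\,(Kb\cap X\Sigma^*)\Sigma^*\bigr).
\]
A set $X\subseteq K$ is a solution iff for each $a^mc(bc)^n\in X$ with $m\ge1$ there is $i<n$ with $a^{m-1}c(bc)^i\in X$. Hence the greatest solution is $\{a^mc(bc)^n\mid m\le n\}$, which is not regular. Imposing any fixed bound on $m$ gives a regular solution, so there is no greatest regular solution.
\end{example}

\section{Normalization}\label{sec:normalization}

\begin{lemma}[From concepts to languages]\label{lem:translation}
Let $\Gamma$ be a goal in $\flreg(\Omega)$.
\begin{enumerate}
\item If $\Omega\subseteq\{\bot,\neg,\le\}$ and $\T$ is a propositional TBox, one can compute in exponential time a prefix system that has a regular solution iff $\Gamma$ is unifiable modulo $\T$.
\item If $\Omega\subseteq\{\bot,\le\}$ or $\Omega\subseteq\{\exists,\ge\}$, one can compute in polynomial time a linear system that has a regular solution iff $\Gamma$ is unifiable.
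\end{enumerate}
\end{lemma}

\begin{proof}
The alphabet is $\R$. For a ground substitution $\gamma$ and an atom $\alpha$ we have
\begin{equation}\label{eq:subst}
L_\alpha(\gamma(C))=L_\alpha(C)\cup\bigcup_{X\in\mathbf{Var}}L_X(C)\,L_\alpha(\gamma(X)),
\end{equation}
and the same holds with $M_k$ in place of $L_\alpha$.

1. Let $J$ consist of $0$ and the numbers in $\Gamma$. In a unifier, replace each $\atmost{k}{r}$ by $\atmost{k'}{r}$, where $k'$ is the least element of $J$ with $k'\ge k$, or by $\top$ if there is none. On each side of an instantiated goal subsumption this preserves $B_\tau$ and $E$. The new $M_{\le n}$ is the old $M_{\le n'}$, where $n'$ is the greatest element of $J$ with $n'\le n$. By Lemma~\ref{lem:char} the result is a unifier. So only numbers in $J$ are needed.

For each concept variable $X$, take a language variable $X_\alpha$ for $L_\alpha(\gamma(X))$, where $\alpha$ ranges over the available atoms $\bot,A,\neg A$. If ${\le}\in\Omega$, also take a variable $X_k$ for $M_k(\gamma(X))$, for each $k\in J$, with the inclusion $X_k\subseteq\R^+$. Variables for unavailable atoms are read as $\emptyset$. Every choice of regular values comes from a substitution, since for regular $L\subseteq\R^+$ the languages $\{w\mid wr\in L\}$ are regular. By \eqref{eq:subst}, the languages $B_\tau(\gamma(C))$ and $M_{\le n}(\gamma(C))$ are given by linear expressions. Hence the conditions of Lemma~\ref{lem:char}, for all goal subsumptions, all $\tau\in\Theta$ and all $n\in J$, form the required prefix system.

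2. Let $\Omega\subseteq\{\bot,\le\}$. Without negation and without a TBox, $B_\tau$ is the union of $L_\bot$ and the $L_A$ with $A$ false under $\tau$. So $\bigcap_\tau B_\tau=L_\bot$, and condition~1 of Lemma~\ref{lem:char} is equivalent to the inclusions $L_\bot(D)\subseteq E(C)$ and $L_A(D)\subseteq L_A(C)\cup E(C)$ for $A\in\mathbf{C}$. This gives a system of polynomial size, in which
\[
E(\gamma(C))=E(C)\cup\bigcup_X L_X(C)\,(X_\bot\cup X_0)\,\R^*.
\]
Delete the last factor $\R^*$ here. The system becomes linear, and its solutions solve the former system because only right sides have decreased. Conversely, given a unifier, replace the values of $X_\bot$ and $X_0$ by $X_\bot\R^*$ and $X_0\R^*$. By Lemma~\ref{lem:char} this replaces each $\gamma(X)$ by an equivalent concept. We obtain a unifier for which the deleted factor makes no difference.

Let $\Omega\subseteq\{\exists,\ge\}$. In a unifier, round each number down to a number of $\Gamma$, and replace the atom by $\top$ if this is impossible. The new $N_{n,r}$ is the old $N_{n',r}$ for the least number $n'\ge n$ of $\Gamma$, and is empty if there is none. By Lemma~\ref{lem:charpos} the result is a unifier. That lemma and \eqref{eq:subst}, restricted to the numbers of $\Gamma$, give the linear system.
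\end{proof}

A prefix system is \emph{normalized} if all its inclusions have one of the forms in the middle column of Figure~\ref{fig:forms}. The first four names are borrowed from the corresponding notions of \cite{MM25}.

\begin{figure}[ht]
\centering
\begin{tabular}{lll}
\toprule
Kind & Inclusion & Goal subsumption (Section~\ref{sec:hardness})\\
\midrule
start & $\{\varepsilon\}\subseteq X$ & $X\sqsubseteq^? P$\\
flat & $X\subseteq Y_1\cup\dots\cup Y_k$ & $Y_1\sqcap\dots\sqcap Y_k\sqsubseteq^? X$\\
increasing & $aX\subseteq Y$ & $Y\sqsubseteq^?\forall a.X$\\
decreasing & $X\subseteq aY$ & $\forall a.Y\sqsubseteq^? X$\\
end & $X\subseteq\{\varepsilon\}$ & $P\sqsubseteq^? X$\\
prefix & $X\subseteq Y\Sigma^*$ & $Y\sqcap\forall\Sigma^*.\bar P\sqsubseteq^? X$\\
\bottomrule
\end{tabular}
\caption{Normalized inclusions, where $a\in\Sigma$ and $k\ge0$}\label{fig:forms}
\end{figure}

\begin{lemma}[Correctness of normalization]\label{lem:normal}
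From a prefix system $\Phi$ one can compute in polynomial time a normalized system $\Phi'$ such that the solutions of $\Phi$ are exactly the restrictions of the solutions of $\Phi'$ to the variables of $\Phi$. If $\Phi$ is linear, then $\Phi'$ has no prefix inclusions.
\end{lemma}

\begin{proof}
Add a variable $U$ with $\{\varepsilon\}\subseteq U$ and $U\subseteq\{\varepsilon\}$, and replace each constant term $K_0$ of $\Phi$ by $K_0U$. Split each $l\subseteq e$ into $l\subseteq Z$ and $Z\subseteq e$ with $Z$ fresh. Split unions on the left and intersections on the right into separate inclusions. On the right, replace a compound proper subexpression $e'$ by a fresh variable $Z'$, add $Z'\subseteq e'$, and repeat. These steps are sound because all operations are monotone. They are complete because a fresh variable can take the value of the expression that it names.

It remains to treat inclusions $KX\subseteq Y$ and $X\subseteq KY$. Take a nondeterministic automaton for $K$ without $\varepsilon$-transitions, with initial state $q_0$. Let $K_q$ be the language accepted from $q$. All variables $Z_q,Z_t$ below are fresh.

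Replace $KX\subseteq Y$ by $Z_{q_0}\subseteq Y$, by $X\subseteq Z_q$ for each final $q$, and by $aZ_{q'}\subseteq Z_q$ for each transition $(q,a,q')$. By induction on word length, these imply $K_qX\subseteq Z_q$. If $KX\subseteq Y$ holds, they are satisfied by $Z_q=K_qX$.

Replace $X\subseteq KY$ by $X\subseteq Z_{q_0}$, by $Z_t\subseteq aZ_{q'}$ for each transition $t=(q,a,q')$, and by $Z_q\subseteq\bigcup_{t\text{ leaves }q}Z_t$ for each $q$, adding $Y$ to the union if $q$ is final. By induction on word length, these imply $Z_q\subseteq K_qY$. If $X\subseteq KY$ holds, they are satisfied by $Z_q=K_qY$ and $Z_t=aK_{q'}Y$.
\end{proof}

\section{Profiles}\label{sec:profiles}

Fix a normalized system $\Phi$ with set of variables $V$. We describe an assignment by listing, for each word, the variables that contain it. The prefixes of a word include $\varepsilon$ and the word itself.

\begin{definition}[Partial solution]\label{def:partial}
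An \emph{$n$-solution} is a map $\mu\colon\Sigma^{\le n}\to2^V$ such that $X\in\mu(\varepsilon)$ for each start inclusion $\{\varepsilon\}\subseteq X$, and the following conditions hold whenever $X\in\mu(w)$.
\begin{enumerate}
\item If $X\subseteq Y_1\cup\dots\cup Y_k$ is in $\Phi$, then $Y_i\in\mu(w)$ for some $i$.
\item If $aX\subseteq Y$ is in $\Phi$ and $|w|<n$, then $Y\in\mu(aw)$.
\item If $X\subseteq aY$ is in $\Phi$, then $w=av$ for some $v$ with $Y\in\mu(v)$.
\item If $X\subseteq\{\varepsilon\}$ is in $\Phi$, then $w=\varepsilon$.
\item If $X\subseteq Y\Sigma^*$ is in $\Phi$, then $Y\in\mu(v)$ for some prefix $v$ of $w$.
\end{enumerate}
\end{definition}

Only the second condition refers to a longer word. Therefore every solution induces an $n$-solution, and an $n$-solution restricts to an $m$-solution for each $m\le n$.

Let $w[i]$ denote the prefix of $w$ of length $i$. A \emph{subword} of a word is obtained by deleting letters at arbitrary positions.

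\begin{definition}[Profile]
Let $\mu$ be an $n$-solution and $|w|=k\le n$. The \emph{profile} of $w$ is the word
\[
\mu(w[0])\ \mu(w[1])\ \cdots\ \mu(w[k-1])\ \underline{\mu(w[k])}
\]
over the alphabet consisting of $2^V$ and an underlined copy of $2^V$. We write $u\preceq w$ if the profile of $u$ is a subword of the profile of $w$.
\end{definition}

The relation $\preceq$ depends on $\mu$, and $u\preceq w$ does not require $u$ to be a subword of $w$. The analogue of a shortcut of \cite{MM25} would retain only the last letter of the profile and the union of the earlier letters. Keeping their order gives the second property below.

\begin{lemma}\label{lem:profile}
Let $u\preceq w$. Then
\begin{enumerate}
\item $\mu(u)=\mu(w)$ and $|u|\le|w|$;
\item for each prefix $u'$ of $u$ there is a prefix $w'$ of $w$ with $u'\preceq w'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the last letter of a profile is underlined. So $u\preceq w$ holds iff there is a strictly increasing map $f\colon\{0,\dots,|u|\}\to\{0,\dots,|w|\}$ with $f(|u|)=|w|$ and $\mu(u[i])=\mu(w[f(i)])$ for all $i$. This gives the first statement. The restriction of $f$ to $\{0,\dots,i\}$ shows $u[i]\preceq w[f(i)]$.
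\end{proof}

\begin{definition}[Closed partial solution]
An $n$-solution with $n\ge1$ is \emph{closed} if for each $w\in\Sigma^n$ there is $u\in\Sigma^{<n}$ with $u\preceq w$.
\end{definition}

Stopping at a word that dominates a shorter one is familiar from well-structured transition systems \cite{FS01}. There the order is given in advance, whereas here each candidate solution supplies its own.

\section{Computing a closed partial solution}\label{sec:main}

Algorithm~\ref{alg:main} searches for a closed partial solution. Both tests are carried out by enumerating the finitely many maps $\Sigma^{\le n}\to2^V$.

\begin{algorithm}[ht]
\caption{Solving a normalized system $\Phi$}\label{alg:main}
\begin{algorithmic}[1]
\For{$n=1,2,3,\dots$}
\If{$\Phi$ has no $n$-solution}
\State \Return failure
\ElsIf{$\Phi$ has a closed $n$-solution $\mu$}
\State \Return success, with $\mu$
\EndIf
\EndFor
\end{algorithmic}
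\end{algorithm}

\section{Termination and complexity}\label{sec:termination}

A sequence of words $x_0,x_1,\dots$ is \emph{bad} if there are no $i<j$ such that $x_i$ is a subword of $x_j$. Let $\ell(p)$ be the greatest number of terms of a bad sequence over $p$ letters with $|x_i|\le i+1$ for all $i$. This number is finite by Higman's Lemma \cite{Hig52} and K\"onig's Lemma.

We use the length function theorem of Schmitz and Schnoebelen \cite[inequality (37)]{SS11}. For $p\ge2$ it gives $\ell(p)\le h_{\omega^{\omega^{p-1}}}(2p-2)$, where $(h_\alpha)$ is the length hierarchy of $h(x)=x(x+1)$. By the closure properties of \hack\ \cite{Sch16}, a problem therefore belongs to \hack\ if inputs of size $m$ are decided in time elementary in $m+\ell(f(m))$, for an elementary function $f$.

\begin{theorem}\label{thm:termination}
Algorithm~\ref{alg:main} stops after at most $N=\ell(2^{|V|+1})$ iterations. Its running time is elementary in $N$ and the size of $\Phi$.
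\end{theorem}

\begin{proof}
Suppose that $N$ iterations give no answer. Then there is an $N$-solution $\mu$, and its restriction to $\Sigma^{\le n}$ is not closed for any $n$ with $1\le n\le N$. Restriction does not change profiles. So for each such $n$ there is $w_n\in\Sigma^n$ such that no shorter word $u$ satisfies $u\preceq w_n$. Put $w_0=\varepsilon$. The profiles of $w_0,\dots,w_N$ form a bad sequence with $N+1$ terms over $2^{|V|+1}$ letters, and the profile of $w_i$ has length $i+1$. This contradicts the definition of $N$. Iteration $n$ takes time doubly exponential in a polynomial of $n$ and the size of $\Phi$.
\end{proof}

\section{Soundness}\label{sec:soundness}

\begin{theorem}\label{thm:soundness}
From a closed $n$-solution $\mu$ of $\Phi$ one can compute a regular solution of $\Phi$.
\end{theorem}

\begin{proof}
To every word $w\in\Sigma^*$ we assign a set $\Rep(w)\subseteq\Sigma^{<n}$ of \emph{representatives}:
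\[
\Rep(\varepsilon)=\{\varepsilon\},\qquad
\Rep(aw)=\{u\in\Sigma^{<n}\mid u\preceq av\text{ for some }v\in\Rep(w)\}.
\]
Here $|av|\le n$, so the comparison is defined. For $X\in V$ put
\[
\widehat X=\{w\in\Sigma^*\mid X\in\mu(u)\text{ for some }u\in\Rep(w)\}.
\]
The set $\Rep(aw)$ depends only on $a$ and $\Rep(w)$. Thus a finite automaton reading from right to left recognizes $\widehat X$, and $\widehat X$ is effectively regular.

\begin{claim}\label{claim:prefix}
If $u\in\Rep(w)$ and $u'$ is a prefix of $u$, then $u'\in\Rep(w')$ for some prefix $w'$ of $w$.
\end{claim}

We prove the claim by induction on $|w|$. If $u'=\varepsilon$, take $w'=\varepsilon$. This covers the case $w=\varepsilon$. Otherwise $w=aw_1$ and $u\preceq av$ for some $v\in\Rep(w_1)$. By Lemma~\ref{lem:profile}, $u'\preceq z$ for a prefix $z$ of $av$, and $|z|\ge|u'|>0$. So $z=av'$ for a prefix $v'$ of $v$. By induction, $v'\in\Rep(w_1')$ for a prefix $w_1'$ of $w_1$. Since $|u'|<n$ and $u'\preceq av'$, we get $u'\in\Rep(aw_1')$. The word $aw_1'$ is a prefix of $w$, which proves the claim.

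We now check that $X\mapsto\widehat X$ is a solution. The start inclusions hold because $\varepsilon\in\Rep(\varepsilon)$. For the others, let $w\in\widehat X$, and choose $u\in\Rep(w)$ with $X\in\mu(u)$.
\begin{enumerate}
\item For $X\subseteq Y_1\cup\dots\cup Y_k$, some $Y_i$ is in $\mu(u)$. Hence $w\in\widehat{Y_i}$.
\item For $aX\subseteq Y$, we have $Y\in\mu(au)$ because $|u|<n$. There is $u_1\in\Sigma^{<n}$ with $u_1\preceq au$: take $au$ itself if $|au|<n$, and use closedness otherwise. Then $u_1\in\Rep(aw)$ and $\mu(u_1)=\mu(au)$. Hence $aw\in\widehat Y$.
\item For $X\subseteq aY$, we have $u\ne\varepsilon$ and so $w\ne\varepsilon$. Write $w=bw_1$ with $b\in\Sigma$, and choose $v\in\Rep(w_1)$ with $u\preceq bv$. Then $X\in\mu(bv)$, so $b=a$ and $Y\in\mu(v)$. Hence $w\in a\widehat Y$.
\item For $X\subseteq\{\varepsilon\}$, suppose $w=bw_1$. As in the previous case, $X\in\mu(bv)$ for some $v$, contrary to Definition~\ref{def:partial}. Hence $w=\varepsilon$.
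\item For $X\subseteq Y\Sigma^*$, some prefix $u'$ of $u$ has $Y\in\mu(u')$. By Claim~\ref{claim:prefix}, $u'$ represents a prefix $w'$ of $w$. Hence $w'\in\widehat Y$ and $w\in\widehat Y\Sigma^*$.\qedhere
\end{enumerate}
\end{proof}

\section{Completeness}\label{sec:completeness}

\begin{theorem}\label{thm:completeness}
If $\Phi$ has a solution, regular or not, then Algorithm~\ref{alg:main} returns success.
\end{theorem}

\begin{proof}
The solution induces an $n$-solution for every $n$, so the algorithm never returns failure. It stops by Theorem~\ref{thm:termination}.
\end{proof}

Theorem~\ref{thm:regular} follows from Lemma~\ref{lem:normal} and Theorems~\ref{thm:termination}--\ref{thm:completeness}. Together with the exponential translation of Lemma~\ref{lem:translation}(1), it gives both \hack\ upper bounds of Theorem~\ref{thm:main}.

For the ExpTime upper bound, apply Lemma~\ref{lem:translation}(2). Read a linear expression $K_0\cup\bigcup_iK_iX_i$ as the concept $\forall K_0.A\sqcap\bigsqcap_i\forall K_i.X_i$, and read $l\subseteq e$ as $e\sqsubseteq^?l$. By Lemma~\ref{lem:charpos}, a linear system has a regular solution iff this goal is unifiable in \flreg. Unification in \flreg\ is ExpTime-complete \cite{BK01}.

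\section{Hardness}\label{sec:hardness}

\subsection{From prefix systems to plain goals}

Let $\Sigma\subseteq\R$. We use a pair $P,\bar P$ of complementary concepts. It is either $A,\neg A$ for a constant $A$, or $\exists s.\top,\forall s.\bot$ for a role name $s\notin\Sigma$. In the second case $\bar P$ can also be written $\atmost{0}{s}$. Put $G=\bigsqcap_{a\in\Sigma}\exists a.\top$. The lemmas below are proved for \alnreg\ with arbitrary further names, so they apply to unifiers in all our logics.

\begin{lemma}\label{lem:pure}
Let $C$ be a ground \alnreg-concept, and let $L,L'\subseteq\Sigma^*$ be regular.
\begin{enumerate}
\item If $\forall\Sigma^*.P\sqsubseteq C$, then $C\equiv\forall K.P$ for some regular $K\subseteq\Sigma^*$.
\item $\forall L'.P\sqsubseteq\forall L.P$ iff $L\subseteq L'$.
\item $\forall L'.P\sqcap\forall\Sigma^*.\bar P\sqsubseteq\forall L.P$ iff $L\subseteq L'\Sigma^*$.
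\item $\forall L.P\sqcap\forall\Sigma^*.\bar P\sqcap\forall\Sigma^*.G\sqsubseteq P\sqcap\bar P$ iff $L\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\forall w.\alpha$ be a particle of $C$ with $\alpha\ne\top$. Take a path labelled by $w$ and make $\alpha$ false at its last element $e$. For a literal, choose the truth value of its constant. For $\atmost{n}{r}$, give $e$ exactly $n+1$ successors for $r$. Other atoms are already false at $e$. Now make $P$ true at each element reached from the root by a word in $\Sigma^*$, by putting it into $A$ or by giving it one new $s$-successor. The root satisfies $\forall\Sigma^*.P$ and hence $C$, so $\alpha$ has become true at $e$. This is possible only if $\alpha=P$ and $w\in\Sigma^*$. Thus $K=L_P(C)$ is as required.

2. The implication from right to left is clear. For $w\in L\setminus L'$, a counterexample is the path labelled by $w$ on which $P$ is true except at the last element.

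3. An element satisfying the left side has no $w$-successor with $w\in L'\Sigma^*$. This gives the implication from right to left. For $w\in L\setminus L'\Sigma^*$, a counterexample is the path labelled by $w$ on which $P$ is false everywhere.

4. An element satisfying $\forall\Sigma^*.G$ has a $w$-successor for every $w\in\Sigma^*$. So the left side is unsatisfiable if $L\neq\emptyset$. If $L=\emptyset$, it holds at the root of the complete $\Sigma$-tree in which $P$ is false everywhere.
\end{proof}

In plain goals we use $\forall\Sigma.C$ as an abbreviation of $\bigsqcap_{a\in\Sigma}\forall a.C$.

\begin{lemma}\label{lem:star}
Let $D\in\{P,\bar P,G\}$. If a ground \alnreg-concept $W$ satisfies
\begin{equation}\label{eq:star}
D\sqcap\forall\Sigma.\forall\Sigma.W\sqsubseteq W,
\end{equation}
then $\forall\Sigma^*.D\sqsubseteq W\sqcap\forall\Sigma.W$. The concept $W_0=\forall(\Sigma\Sigma)^*.D$ satisfies \eqref{eq:star}, and $\forall\Sigma^*.D\equiv W_0\sqcap\forall\Sigma.W_0$.
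\end{lemma}

\begin{proof}
The statements about $W_0$ are immediate, so it suffices to prove $W_0\sqsubseteq W$. Iterating \eqref{eq:star} gives, for every $m\ge1$,
\[
\Bigl(\bigsqcap_{i<m}\forall\Sigma^{2i}.D\Bigr)\sqcap\forall\Sigma^{2m}.W\sqsubseteq W.
\]
Let $d$ satisfy $W_0$, let $\forall w.\alpha$ be a particle of $W$, and choose $m$ with $2m-2\ge|w|$. Unravel the interpretation into a tree with root $d$, and delete all elements of depth at least $2m$. Elements of depth at most $2m-2$ keep their constants and their numbers of successors. They therefore keep the truth values of $D$ and $\alpha$. The root of the truncated tree satisfies the left side above, and hence $\forall w.\alpha$. So $d$ satisfies $\forall w.\alpha$ in the original interpretation.
\end{proof}

\begin{lemma}[From languages to concepts]\label{lem:encoding}
From a normalized system $\Phi$ over $\Sigma$ one can compute in polynomial time a plain goal $\Gamma_\Phi$ with the following property. Up to equivalence, its unifiers restrict on the variables of $\Phi$ to exactly the substitutions $X\mapsto\forall L_X.P$, where $(L_X)$ is a regular solution of $\Phi$. The goal does not use $G$, and it uses $\bar P$ only if $\Phi$ has prefix inclusions. Using $G$ and $\bar P$, one can additionally require $L_Z\ne\emptyset$ for a given variable $Z$.
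\end{lemma}

\begin{proof}
Take $\forall\Sigma^*.P\sqsubseteq^?X$ for every variable $X$, and translate the inclusions as in the last column of Figure~\ref{fig:forms}. For the additional requirement take
\[
Z\sqcap\forall\Sigma^*.\bar P\sqcap\forall\Sigma^*.G\sqsubseteq^?P\sqcap\bar P.
\]
By Lemma~\ref{lem:pure} this goal has the stated unifiers. Regular expressions occur in it only in conjuncts $\forall\Sigma^*.D$ of left sides. Replace each such conjunct by $W_D\sqcap\forall\Sigma.W_D$ for a fresh variable $W_D$, and add $D\sqcap\forall\Sigma.\forall\Sigma.W_D\sqsubseteq^?W_D$. By Lemma~\ref{lem:star}, every unifier of the new goal unifies the old one, and every unifier of the old goal extends to the new one.
\end{proof}

\subsection{Lossy channel systems}

A \emph{lossy channel system} has finitely many states, a finite set $\mathcal{M}$ of messages, and transitions $(q,!m,q')$ and $(q,?m,q')$ with $m\in\mathcal{M}$. A configuration is a pair $(q,x)$ with $x\in\mathcal{M}^*$. A perfect step leads from $(q,x)$ to $(q',xm)$ by a transition $(q,!m,q')$, or from $(q,mx)$ to $(q',x)$ by a transition $(q,?m,q')$. A \emph{step} is a perfect step preceded and followed by the deletion of any number of messages. A \emph{run} is a sequence of steps. Deciding whether a given system has an infinite run from a given configuration is \hack-complete \cite{CS08,Sch16}.\footnote{Several channels, as used in \cite{CS08}, can be stored in one with separators. A step is then simulated by a pass that checks the separators and copies messages with a tag $i\in\{0,1\}$ to messages with the tag $1-i$. Every pass is finite, so termination is preserved.}

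Let $\Sigma=\{a,b\}$, and choose distinct words $c(m)\in\Sigma^+$ of equal length for the messages. We encode the content $x=m_1\cdots m_k$ with its oldest message on the right:
\[
\code{x}=b\,c(m_k)\,b\cdots b\,c(m_1)\,b.
\]
Let $K$ be the regular set of all codes. We have $\code{xm}=b\,c(m)\code{x}$. Comparing lengths shows that the prefixes of $\code{x}$ in $K$ are the words $\code{y}$ with $y$ a suffix of $x$. Likewise, its prefixes in $Kc(m)$ are the words $\code{y}c(m)$ with $my$ a suffix of $x$.

For a lossy channel system $\mathcal{S}$, let $\Phi_\mathcal{S}$ be the following prefix system, with a variable for each state and each transition:
\begin{align*}
X_q&\subseteq K\cap\textstyle\bigcup_{t\text{ leaves }q}X_t &&\text{for each state }q,\\
b\,c(m)\,X_t&\subseteq X_{q'} &&\text{for }t=(q,!m,q'),\\
X_t&\subseteq\bigl(Kc(m)\cap X_{q'}\Sigma^*\bigr)\Sigma^* &&\text{for }t=(q,?m,q').
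\end{align*}

\begin{lemma}\label{lem:lcs}
There is an infinite run from $(q,x)$ iff $\Phi_\mathcal{S}$ has a solution with $\code{x}\in X_q$.
\end{lemma}

\begin{proof}
Suppose that $\code{x}\in X_q$ in a solution. Then $\code{x}\in X_t$ for a transition $t$ leaving $q$. If $t=(q,!m,q')$, then $\code{xm}\in X_{q'}$. If $t=(q,?m,q')$, then $x$ has a suffix $my$ such that $\code{y}c(m)$ has a prefix in $X_{q'}$. Since $X_{q'}\subseteq K$, this prefix is $\code{z}$ for a suffix $z$ of $y$, and there is a step from $(q,x)$ to $(q',z)$. In both cases a step leads to some $(q',x')$ with $\code{x'}\in X_{q'}$. Repeating this gives an infinite run.

Conversely, let $X_q$ consist of all $\code{x}$ such that $(q,x)$ has an infinite run. For $t$ leaving $q$, let $X_t$ consist of those for which such a run begins with $t$. The first inclusion clearly holds. Additional messages can be lost, so if $\code{z}\in X_{q'}$ and $z$ is a subword of $y$, then $\code{y}\in X_{q'}$. Let $\code{x}\in X_t$, and let the first step of the run lead to $(q',z)$. If $t$ writes $m$, then $z$ is a subword of $xm$, and so $\code{xm}\in X_{q'}$. If $t$ reads $m$, then $x$ has a suffix $my$ with $z$ a subword of $y$. Then $\code{y}\in X_{q'}$, and $\code{y}c(m)$ is a prefix of $\code{x}$. Thus the other inclusions hold too.
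\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(1) and (2)]
Let $\neg\in\Omega$. Given $\mathcal{S}$ and $(q,x)$, add $\{\code{x}\}\subseteq X_q$ to $\Phi_\mathcal{S}$ and normalize. By Lemmas~\ref{lem:normal} and~\ref{lem:lcs} and Theorem~\ref{thm:regular}, the result has a regular solution iff there is an infinite run from $(q,x)$. Lemma~\ref{lem:encoding} with $P=A$ and $\bar P=\neg A$ turns it into a plain goal with one constant and the role names $a,b$. The reduction takes polynomial time.

For ExpTime-hardness, start with a unification problem in \flreg\ \cite{BK01}. Lemmas~\ref{lem:translation}(2) and~\ref{lem:normal} give, in polynomial time, a normalized system without prefix inclusions. By Theorem~\ref{thm:regular} it has a regular solution iff the problem is unifiable. Lemma~\ref{lem:encoding} with $P=A$ gives a plain goal that belongs to every $\flreg(\Omega)$ and has the same answer in each.
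\end{proof}

\begin{corollary}
No multiply-recursive function of the size of a unifiable plain \flnegreg-goal bounds the size of its smallest unifier.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:char} a candidate unifier can be tested in elementary time. Such a bound would therefore make an \hack-hard problem multiply-recursive.
\end{proof}

\section{Undecidability}\label{sec:undecidability}

With $\exists r.\top$ we can require a language to be non-empty without naming a word in it. For channel systems this leaves the initial content open. The next lemma is a channel version of Mayr's theorem on structural termination \cite{May03}. We include a proof. It uses the observation, found in \cite{AJ96,May03}, that a run which cannot grow eventually stops losing messages.

\begin{lemma}\label{lem:structural}
Given a lossy channel system and a state $q_0$, it is undecidable whether there is an infinite run from $(q_0,x)$ for some $x$.
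\end{lemma}

\begin{proof}
It is undecidable whether a finite set of Wang tiles tiles some finite torus \cite{GK72}. Call a non-empty row of tiles a \emph{ring} if neighbouring colours match, including the right colour of the last tile and the left colour of the first. A ring \emph{fits on} another if its word of lower colours is the other's word of upper colours. There are finitely many rings of each length. So some torus can be tiled iff there is an infinite sequence of rings, each fitting on its predecessor.

The messages are colours with a tag $0$ or $1$. The system works in \emph{rounds}, leading from the state $q_i$ to the state $q_{1-i}$ for $i\in\{0,1\}$. In such a round it guesses a ring tile by tile. For each tile it reads the lower colour with tag $i$ and then writes the upper colour with tag $1-i$. Its finite control checks the horizontal colours, remembering the first one until the end of the round. An infinite sequence of fitting rings gives an infinite run without losses, starting from the lower colours of the first ring with tag $0$.

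Conversely, take an infinite run. Each round is finite, since it reads messages with tag $i$ and writes none. Reads and writes alternate, so only finitely many messages are lost. Consider the run from the beginning of a round after the last loss, and let $y$ be the channel content at that point. Let $v_j$ and $v_j'$ be the words read and written in the $j$-th round from then on. As the channel is now perfect,
\[
v_1v_2v_3\cdots=y\,v_1'v_2'v_3'\cdots.
\]
The $v_j$ are the maximal blocks of constant tag in this infinite word. Each $v_j'$ with $j\ge2$ is also such a block, and is not the first one. Hence for each $j\ge2$ there is $k\ge2$ with $v_k=v_j'$. The ring of round $k$ then fits on that of round $j$. Iterating this gives an infinite sequence of fitting rings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $\Phi$ be the normalization of $\Phi_\mathcal{S}$. By Lemmas~\ref{lem:normal} and~\ref{lem:lcs}, and since $X_{q_0}\subseteq K$, some $(q_0,x)$ has an infinite run iff $\Phi$ has a solution with $X_{q_0}\ne\emptyset$. If a solution has $w\in X_{q_0}$, then so does a regular solution, by Theorem~\ref{thm:regular} applied to $\Phi$ with the added inclusion $\{w\}\subseteq X_{q_0}$. By Lemma~\ref{lem:structural}, it is therefore undecidable whether $\Phi$ has a regular solution with $X_{q_0}\neq\emptyset$.

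Since $\Omega$ meets $\{\exists,\ge\}$, the concept $G$ is available. If $\neg\in\Omega$, take $P=A$ and $\bar P=\neg A$. Otherwise take $P=\exists s.\top$, and let $\bar P$ be $\forall s.\bot$ or $\atmost{0}{s}$, whichever is available. Lemma~\ref{lem:encoding} reduces the above question to unifiability of a plain goal.
\end{proof}

\begin{corollary}
In \flnegreg\ it is undecidable whether a plain goal has a ground unifier $\gamma$ with $\gamma(Z)\not\equiv\top$ for a given variable $Z$.
\end{corollary}

\begin{proof}
Use $\Gamma_\Phi$ for the same system $\Phi$, with $P=A$ and $Z=X_{q_0}$, but without the non-emptiness requirement. We have $\forall L.A\not\equiv\top$ iff $L\ne\emptyset$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

When unifiers may use regular role expressions, atomic negation leaves unification decidable but raises its complexity from ExpTime to \hack. Decidability extends to at-most restrictions and propositional TBoxes. It is lost on adding $\exists r.\top$, or a single requirement that a variable differ from $\top$.

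Algorithm~\ref{alg:main} does not need to compute the bound of Theorem~\ref{thm:termination}. It stops at the first depth at which it finds a contradiction or a closed partial solution. We do not know how large this depth is for goals that come from ontologies. Our \hack\ lower bound lets a word pass through the same prefix inclusion unboundedly often. It would be useful to know which restrictions on such cycles lead to elementary complexity.

\begin{thebibliography}{99}

\bibitem{AJ96} P.~A. Abdulla and B.~Jonsson. Undecidable verification problems for programs with unreliable channels. \emph{Information and Computation} 130(1):71--90, 1996.

\bibitem{Baa96} F.~Baader. Using automata theory for characterizing the semantics of terminological cycles. \emph{Annals of Mathematics and Artificial Intelligence} 18:175--219, 1996.

\bibitem{BK01} F.~Baader and R.~K\"usters. Unification in a description logic with transitive closure of roles. In \emph{Proc.\ LPAR 2001}, LNCS 2250, 217--232.

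\bibitem{BK02} F.~Baader and R.~K\"usters. Unification in a description logic with inconsistency and transitive closure of roles. In \emph{Proc.\ DL 2002}.

\bibitem{BKBM99} F.~Baader, R.~K\"usters, A.~Borgida and D.~L. McGuinness. Matching in description logics. \emph{Journal of Logic and Computation} 9(3):411--447, 1999.

\bibitem{BN01} F.~Baader and P.~Narendran. Unification of concept terms in description logics. \emph{Journal of Symbolic Computation} 31(3):277--305, 2001.

\bibitem{CS08} P.~Chambart and Ph.~Schnoebelen. The ordinal recursive complexity of lossy channel systems. In \emph{Proc.\ LICS 2008}, 205--216.

\bibitem{EHR83} A.~Ehrenfeucht, D.~Haussler and G.~Rozenberg. On regularity of context-free languages. \emph{Theoretical Computer Science} 27:311--332, 1983.

\bibitem{FS01} A.~Finkel and Ph.~Schnoebelen. Well-structured transition systems everywhere! \emph{Theoretical Computer Science} 256:63--92, 2001.

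\bibitem{GK72} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13:319--321, 1972.

\bibitem{HMP26} M.~Henne, B.~Morawska and P.~Parys. Subsumption in $\mathcal{FL}_{\bot reg}$ with TBoxes is in ExpTime. arXiv:2605.13553, 2026.

\bibitem{Hig52} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society} (3) 2:326--336, 1952.

\bibitem{Kun05} M.~Kunc. Regular solutions of language inequalities and well quasi-orders. \emph{Theoretical Computer Science} 348:277--293, 2005.

\bibitem{Kus98} R.~K\"usters. Characterizing the semantics of terminological cycles in $\mathcal{ALN}$ using finite automata. In \emph{Proc.\ KR 1998}.

\bibitem{May03} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoretical Computer Science} 297:337--354, 2003.

\bibitem{MM25} B.~Morawska and D.~Marzec. Solving unification in the description logic $\mathcal{FL}_\bot$. In \emph{Proc.\ KR 2025}. arXiv:2405.00912.

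\bibitem{Paw26} P.~Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.

\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Transactions on Computation Theory} 8(1), article 3, 2016.

\bibitem{SS11} S.~Schmitz and Ph.~Schnoebelen. Multiply-recursive upper bounds with Higman's Lemma. In \emph{Proc.\ ICALP 2011}, LNCS 6756, 441--452. Numbering as in arXiv:1103.4399.

\end{thebibliography}
\end{document}
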